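# Sub-aging and a freezing transition in the zero-temperature spherical model with non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature dynamics of $N$ spherical spins with random initial conditions and real Gaussian elliptic couplings of fixed symmetry parameter $-1<\eta<1$. Stariolo and Metz solved this model by sending $N\to\infty$ at fixed times. We let the waiting time $t_w$ diverge with $N$ at an arbitrary rate, and we determine the autocorrelation at the lags where it leaves its initial plateau. We prove that there is a sharp transition at $t_c=\sqrt{N\log N/(2(1-\eta^2))}$. If $t_w/t_c\to\theta\le1$, the autocorrelation is self-averaging, agrees with the infinite-size solution, and has a Gaussian profile on lags of order $\sqrt{t_w}$. If $\theta>1$, the plateau stops growing and the infinite-size solution fails. On lags of order $\sqrt{t_c}$, the autocorrelation then converges, in finite-dimensional distributions, to a random sum of undamped cosines with Gaussian frequencies and Poisson–Dirichlet weights of parameter $1/\theta$.

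## 1. Introduction

Mean-field theories of neural networks, ecosystems and glasses take the number $N$ of degrees of freedom to infinity before looking at long times. A finite system that ages must eventually depart from such a theory. It is therefore important to know when this happens and what the dynamics looks like afterwards.

The spherical model with pair interactions is a natural place to ask these questions. With symmetric couplings it ages, and its relaxation time is proportional to the waiting time $t_w$ [2]. Finite-size effects take over at times of order $N^{2/3}$ [3]. Crisanti and Sompolinsky [4] studied couplings with a tunable correlation $\eta$ between $J_{ij}$ and $J_{ji}$, and found that asymmetry removes the spin-glass phase at positive temperature.

Stariolo and Metz [1] treated zero temperature. Using the eigenvector correlations of [5] and assuming self-averaging, they computed the two-time correlation and response at $N=\infty$. For $|\eta|<1$ they found a plateau that lengthens with $t_w$, followed by an exponential decay, with damped oscillations only when $\eta<0$. The mean-field dynamics of non-reciprocal spherical models has since been studied further in [6].

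Less is known when time grows with $N$. Erdős, Krüger and Renfrew [7] proved the equal-time version of the formula used in [1], for general distributions of the couplings and times $t\le N^c$ with some $c>0$. Seleznova and Dörnemann [8] considered a related discrete-time quantity, the squared Frobenius norm of the $k$th power of a complex Ginibre matrix. They located the values $k\asymp\sqrt{N\log N}$ at which each of its integer moments ceases to factorize. These results do not give the two-time correlation, or its law once self-averaging is lost.

Here we determine that law for Gaussian couplings, every fixed $|\eta|<1$ and every rate of divergence of $t_w$, at the lags on which the plateau ends (Theorem 6). On these lags the solution of [1] is correct up to and including
$$t_c=\sqrt{\frac{N\log N}{2(1-\eta^2)}},\tag{1}$$
and it is incorrect at $t_w=\theta t_c$ for every $\theta>1$. Before $t_c$ the system sub-ages: the plateau has length of order $\sqrt{t_w}$ and ends with a Gaussian profile. After $t_c$ a few oscillating modes carry the state, also when $\eta\geq0$.

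A similar Gaussian profile was found by Godrèche and Luck [9] in a spherical ferromagnet with asymmetric dynamics. The mechanism of the transition is that of the random energy model [10], with time in the role of inverse temperature. Poisson statistics for the rightmost eigenvalues of Gaussian ensembles go back to [11], and our treatment of eigenvectors builds on the Schur decomposition methods of [5, 12]. At shorter times we combine the Hessenberg reduction [13] with a Chebyshev expansion in the spirit of [14].

Section 2 defines the model. Section 3 analyses the dynamics at finite $N$. Section 4 states and proves the main theorem, and Section 5 discusses it. The Appendix shows that the diagonal couplings play no role.

## 2. The model and its time scales

The spins obey
$$\frac{dS_i}{dt}=\sum_{j=1}^NS_jJ_{ji}-z(t)S_i+h_i(t),\qquad \sum_{i=1}^N S_i^2=N,$$
where $z(t)$ enforces the constraint. The initial state is uniform on the sphere and independent of $J$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centred Gaussian vectors with
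$$\mathbb E J_{ij}^2=\mathbb E J_{ji}^2=\frac1N,\qquad \mathbb E J_{ij}J_{ji}=\frac\eta N,\qquad -1<\eta<1 .$$
The diagonal is either zero, as in [1], or independent centred Gaussian with variance $(1+\eta)/N$. The second choice makes the ensemble orthogonally invariant. We use it in the proofs and transfer the result to the first in the Appendix.

The observables, at $h=0$, are
$$C_N(t,t')=\frac1N\sum_iS_i(t)S_i(t'),\qquad G_N(t,t')=\frac1N\sum_i\frac{\delta S_i(t)}{\delta h_i(t')}.$$
Since $J^T$ and $J$ have the same law, we may take $S(t)$ proportional to
$$\mathbf x(t)=e^{t(J-1-\eta)}\mathbf x(0),$$
with $\mathbf x(0)$ Gaussian of covariance $I/N$. Then
$$C_N(t,t')=\frac{W_N(t,t')}{\sqrt{W_N(t,t)W_N(t',t')}},\qquad W_N(t,t')=\langle \mathbf x(t),\mathbf x(t')\rangle.\tag{2}$$

We use the abbreviations
$$\sigma=\sqrt{1-\eta^2},\qquad \alpha=\frac{1-\eta}{1+\eta},\qquad s=\frac{\sigma t}{\sqrt N},\qquad s_c=\sqrt{\tfrac12\log N},$$
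so that $s/s_c=t/t_c$. The letters $c,C$ denote positive constants, and all estimates are locally uniform in $\eta$. "With high probability" (w.h.p.) means with probability tending to one, and $o_P$ denotes convergence in probability. The symmetric and antisymmetric parts of $J$ have norms whose sum is at most $2\sqrt2+o_P(1)$, so $\|J\|\le3$ w.h.p.

## 3. Analysis of the dynamics at finite size

### 3.1. Hessenberg form and the thermodynamic limit

Let $J_n$ be the $n\times n$ invariant ensemble with the same variances as above. Off the diagonal, its first row is $\eta$ times its first column plus an independent Gaussian vector of covariance $\sigma^2I/N$. Rotate the column onto the next basis vector and repeat in the remaining block. Starting from any unit vector $e_0$, this gives an orthonormal basis $e_0,\dots,e_{n-1}$ in which $J_n$ becomes the Hessenberg matrix
$$H_{j+1,j}=b_j,\qquad H_{j,j+1}=\eta b_j+g_{j,j+1},\qquad H_{ij}=g_{ij}\ \text{ for the other } i\le j.\tag{3}$$
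All these variables are independent. The variable $Nb_j^2$ is $\chi^2_{n-1-j}$, and $g_{ij}$ is centred Gaussian with variance $\sigma^2/N$ for $i<j$ and $(1+\eta)/N$ for $i=j$.

In this subsection and the next, $n=N$. Since $\|\mathbf x(0)\|\to1$, we may take $\mathbf x(0)=e_0$.

Define $T_0=1$, $T_1=z$ and $T_{k+1}=zT_k-\eta T_{k-1}$. The identity $(\zeta-\eta/\zeta)\,T_k(\zeta+\eta/\zeta)=\zeta^{k+1}-(\eta/\zeta)^{k+1}$ gives
$$\mathbf x(t)=\sum_{k\ge0}c_k(t)\,T_k(H)e_0,\qquad c_k(t)=\oint\Big(1-\frac\eta{\zeta^{2}}\Big)e^{t(\zeta+\eta/\zeta-1-\eta)}\frac{d\zeta}{2\pi i\,\zeta^{k+1}}.\tag{4}$$
Integrate on the circles of radius $e^{\pm1/\sqrt t}$, $1$ and $5$. For large $t$, and $K=\lceil C_0t\rceil$ with $C_0$ large, we obtain
$$|c_k|\le \frac C{\sqrt t}e^{-|k-(1-\eta)t|/\sqrt t},\qquad |c_{k+1}-c_k|\le\frac Ct,\qquad \sum_{k>K}4^k|c_k|\le e^{-t}.\tag{5}$$
The last bound controls the tail of (4), because $\|T_k(H)\|\le4^k$ when $\|H\|\le3$.

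Let $\mathsf Ae_j=e_{j+1}$ be the shift on the half-line and put $H_0=\mathsf A+\eta\mathsf A^T$. Since $\mathsf A^T\mathsf A=I$,
$$T_k(H_0)=\sum_{a=0}^k\mathsf A^{k-a}(\eta\mathsf A^T)^a,\qquad T_k(H_0)e_0=e_k.\tag{6}$$
As $N\to\infty$, $H\to H_0$ entrywise. Hence at fixed times $W_N$ converges in probability to
$$W_\infty(t,t')=\sum_{k\ge0}c_k(t)c_k(t').$$
By Parseval's identity, the same sum over all $k\in\mathbb Z$ equals
$$\int_{-\pi}^{\pi}|1-\eta e^{2i\varphi}|^2\,e^{(1+\eta)(t+t')(\cos\varphi-1)+i(1-\eta)(t-t')\sin\varphi}\,\frac{d\varphi}{2\pi}.$$
Subtracting the terms $k<0$ gives Eq. (32) of [1], multiplied by $e^{-(1+\eta)(t+t')}$. We write $C_\infty$ for the corresponding correlation function.

By (5), the terms $k<0$ are negligible at long times. Laplace's method then gives
$$W_\infty(t+\tau,t)\sim\frac{(1-\eta)^2}{\sqrt{4\pi(1+\eta)t}}\exp\Big[-\frac{(1-\eta)^2\tau^2}{4(1+\eta)t}\Big],\qquad \tau=O(\sqrt t).\tag{7}$$

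### 3.2. Times short compared with $t_c$

**Proposition 1.** *Let $t\to\infty$ with $t=o(t_c)$. There are deterministic numbers $F_N=t^{o(1)}$ such that, for any $t_1,t_2=t+O(\sqrt t)$,*
$$W_N(t_1,t_2)=F_N\,W_\infty(t_1,t_2)\,(1+o_P(1)).$$

*Proof.* The assumption implies $K^2/N=o(\log t)$. In this proof, "negligible" means smaller than every power of $1/t$.

*Step 1: paths.* Put $V=H-H_0$. The generating function $\sum_k m^kT_k(z)=(1-mz+\eta m^2)^{-1}$ yields
$$T_k(H)=\sum_{\nu\geq0}\ \sum_{k_0+\dots+k_\nu=k-\nu}T_{k_\nu}(H_0)V\cdots VT_{k_0}(H_0).$$
For $k\le K$, only the sites $0,\dots,K$ are reached from $e_0$. On these sites $\mathbb E\|V\|\le C\sqrt{K/N}$, so $\|V\|\le t^{-1/3}$ w.h.p. Also $\|T_k(H_0)\|\le C$ by (6). The $\nu$th term is therefore at most $C(Ct^{2/3}/\nu)^\nu$. With a negligible error, w.h.p., we may keep only $k\le K$ and $\nu\le t^{3/4}$. Let $\widetilde W$ be the resulting approximation of $W_N(t_1,t_2)$.

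Split $V$ into its mean, the terms in $b_j-\mathbb Eb_j$, and the terms in $g_{ij}$. By (6), each term of the expansion is a path from site $0$ that stays nonnegative. It starts with a run of up-steps. Each $V$-step is followed by some number $a\ge0$ of down-steps, of total weight $\eta^a$, and then by a run of up-steps. A $V$-step is of one of three kinds:

- a deterministic move by $\pm1$, of weight $O(K/N)$;
- a move by $\pm1$ carrying a variable $b_j-\mathbb Eb_j$;
- a Gaussian jump $j\to i$ of length $\ell=j-i\ge0$, carrying $g_{ij}$.

The $m$th absolute moment of each variable is at most $m!\,(C/\sqrt N)^m$.

*Step 2: counting.* Consider $p\le4$ paths with given lengths $k_1,\dots,k_p\le K$. Their *scheme* $\mathfrak s$ records:

- the sequence of $V$-steps in each path, with their kinds and the signs of the $\pm1$ moves;
- the numbers $a$;
- the partition of the random steps into blocks carrying the same variable.

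Let there be $q$ deterministic steps, $n$ random steps and $r$ blocks, and put $|\mathfrak s|=q+n+\sum a$. The expected weight vanishes unless all block sizes $m_i$ are at least two.

Read the paths one after another. Call a $V$-step *new* if it is deterministic or the first of its block. Given $\mathfrak s$, the paths are determined by the times of the new steps and by the lengths $\ell$ of the Gaussian blocks. Indeed, a step that is not new has a known starting site, which fixes the preceding up-run. The last up-run of each path is fixed by its total length.

The times can be chosen in at most $(pK)^{q+r}/(q!\,r!)$ ways. A path of length $k$ ends at the site
$$k-2\,\#\{\text{non-Gaussian down moves}\}-\sum_{\text{Gaussian jumps}}(\ell+1)\ \ge0.\tag{8}$$
Hence the lengths can be chosen in at most $(pK)^r/r!$ ways. The total absolute expected weight of the scheme is therefore at most
$$B(\mathfrak s)=|\eta|^{\sum a}\Big(\frac{CK}N\Big)^q\Big(\frac C{\sqrt N}\Big)^n\,\frac{(pK)^{q+2r}}{q!\,r!^2}\prod_i m_i!\,.$$
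If one time or length is determined by the others, this bound improves by a factor $|\mathfrak s|/K$, and by its square if two are. It also improves by $|\mathfrak s|/K$ if some block is not Gaussian.

The sum of $\prod m_i!$ over partitions of $n$ objects into $r$ blocks is at most $2^nn!/r!$. Moreover $n!\le4^rr!^2n^{n-2r}$. Thus, for a small $c>0$,
$$\sum_{\mathfrak s}e^{c|\mathfrak s|}B(\mathfrak s)\le\sum_{q,r}\ \sum_{2r\le n\le 4t^{3/4}}\frac{(CK^2/N)^{q+r}}{q!\,r!}\Big(\frac{Cn}{\sqrt N}\Big)^{n-2r}\le t^{o(1)}.\tag{9}$$
For fixed $j$, the schemes with $n\ge2r+j$ contribute at most $t^{-j/4+o(1)}$ to this sum.

In a scalar product the two paths must end at the same site. By (8), this reads
$$k_1-k_2-d(\mathfrak s)=\mathcal L(\ell),\qquad |d(\mathfrak s)|\le2|\mathfrak s|.$$
Here $\mathcal L$ is a linear form in the lengths. The coefficient of a Gaussian block is its multiplicity in the first path minus its multiplicity in the second.

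For $p=2$ or $4$ there are $p/2$ such forms. Suppose that they have rank $\varrho$. Then $\varrho$ lengths are determined, and the $k_i$ satisfy $p/2-\varrho$ independent linear relations. By (5), $\sum|c_k|\le C$ and $\max|c_k|\le Ct^{-1/2}$. After summation against $\prod|c_{k_i}|$, the schemes of rank $\varrho$ therefore contribute at most
$$t^{-\varrho-(p/2-\varrho)/2+o(1)}=t^{-p/4-\varrho/2+o(1)}.\tag{10}$$

*Step 3: variance.* Only schemes with a block common to the two scalar products contribute to $\operatorname{Var}\widetilde W$. The subtracted product of expectations obeys the same bounds as above.

If $\varrho\ge1$, (10) gives $t^{-3/2+o(1)}$. If $\varrho=0$, the common block is either non-Gaussian or occurs in all four paths, and in the latter case $n\ge2r+2$. Either way (10) improves by at least $t^{-1/2+o(1)}$. Hence
$$\operatorname{Var}\widetilde W\le t^{-3/2+o(1)}.\tag{11}$$

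*Step 4: mean.* Call a two-path scheme *simple* if every block consists of two Gaussian jumps, one in each path. Any other scheme has $\varrho=1$, a non-Gaussian block, or $n>2r$. These schemes contribute at most $t^{-3/4+o(1)}$.

For a simple scheme $k_2=k_1-d(\mathfrak s)$. Let $M_{\mathfrak s}(k)$ be its total expected weight at $k_1=k$, and put $\bar k=\lfloor(1-\eta)t\rfloor$. By (5) and (9), the terms with $|k-\bar k|>t^{2/3}$ or $|\mathfrak s|>t^{1/10}$ are negligible, and we omit them.

Appending an up-step to both paths preserves the scheme and the weight. So $M_{\mathfrak s}(k+1)-M_{\mathfrak s}(k)$ is the weight of the pairs in which one path has an empty last up-run. Read that path first. Its last $V$-step is then new and has a determined time, so
$$|M_{\mathfrak s}(k+1)-M_{\mathfrak s}(k)|\le C|\mathfrak s|B(\mathfrak s)/K .$$
By (5) and (9), we can now replace $M_{\mathfrak s}(k)$ by $M_{\mathfrak s}(\bar k)$ and $c_{k-d}$ by $c_k$ at a cost $t^{-1+o(1)}$. With $F_N=\sum_{\mathfrak s\text{ simple}}M_{\mathfrak s}(\bar k)$, we get
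$$\mathbb E\widetilde W=F_NW_\infty(t_1,t_2)+O(t^{-3/4+o(1)}),\qquad |F_N|\le t^{o(1)}.\tag{12}$$

*Step 5: lower bound on $F_N$.* Take $t_1=t_2=t$ and group the simple pairs of paths by the set of Gaussian variables they use. Each group contributes a squared norm times a product of variances. The empty set contributes $\|\bar{\mathbf x}\|^2$ up to a negligible error, where
$$\bar{\mathbf x}=\sum_{k\le K}c_kv_k,\qquad v_k=T_k(\mathbb EH)e_0 .$$
It suffices to prove $\|\bar{\mathbf x}\|^2\ge t^{-1/2-o(1)}$.

By (8) and (9) with $p=1$ and $n=0$, we have $\sum_je^{c|k-j|}|v_k(j)|\le t^{o(1)}$. For any $\epsilon>0$, the $\ell^1$ mass of $\bar{\mathbf x}$ outside $|j-\bar k|\le t^{1/2+\epsilon}$ is therefore negligible.

For $j\le K+1$ put $\psi_j=e^{j^2/(4\alpha N)}-\eta^{j+1}$, so that $|\psi_j|\le t^{o(1)}$. Since $\mathbb Eb_j=1-j/(2N)+O(1/N+j^2/N^2)$, Taylor expansion gives
$$(\psi^T\,\mathbb EH)_j=(1+\eta)\psi_j+O(t^{o(1)}/N),\qquad 0\le j\le K.$$
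Thus $y_k=\langle\psi,v_k\rangle$ satisfies
$$y_{k+1}=(1+\eta)y_k-\eta y_{k-1}+O(t^{o(1)}/N),\qquad y_{-1}=0,\quad y_0=1-\eta.$$
It follows that $y_k=1-\eta^{k+1}+o(1)$ for $k\le K$, and $\langle\psi,\bar{\mathbf x}\rangle=\sum_k c_k+o(1)\to1-\eta$. The Cauchy–Schwarz inequality on the window gives $\|\bar{\mathbf x}\|^2\ge t^{-1/2-\epsilon-o(1)}$.

Hence $F_N\ge t^{-o(1)}$. The proposition follows from (7), (11) and (12). ∎

### 3.3. Eigenvalues near the tip of the ellipse

Write $z=x+iy=1/m+\eta m$, where $m=e^{-r-i\varphi}$ and $|\eta m^2|<1$. The boundary of the limiting spectrum is $r=0$. We use the coordinates
$$U=\frac{2\sqrt N}\sigma(x-1-\eta),\qquad X=2\sqrt{\alpha N}\,r,\qquad Y=\Big(\frac N\alpha\Big)^{1/4}\frac y{1-\eta},$$
in which $|e^{t(z-1-\eta)}|^2=e^{sU}$. Put
$$L=(\log N)^{2/3},\qquad \mathcal D=\{U\ge-L\},\qquad \mathcal R=\mathcal D\cap\{X\le L\}.$$
We have $x=(e^r+\eta e^{-r})\cos\varphi$ and $y=(e^r-\eta e^{-r})\sin\varphi$. Hence $X\ge-L-o(1)$ on $\mathcal D$, the area of $\mathcal R$ is $N^{-3/4+o(1)}$, and
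$$X=U+Y^2+O(N^{-1/2+o(1)})\quad\text{on }\mathcal R.\tag{13}$$

Define the Hermite polynomials $P_0=1$, $P_{k+1}=zP_k-\eta(k/N)P_{k-1}$. With $Q(z)=x^2/(1+\eta)+y^2/(1-\eta)$, set
$$\pi_k(z)=e^{-NQ(z)/2}\sqrt{\frac{N^k}{k!}}\,P_k(z),\qquad d_n(z)=e^{-NQ(z)/2}\sqrt{\frac{N^n}{n!}}\,\det(z-J_n).$$
Expanding the determinant of (3) gives $\mathbb Ed_n=\pi_n$. Akemann, Phillips and Sommers [15, Eq. (22)] showed that
$$f_n(z,z'):=\mathbb E\,d_n(z)d_n(z')=\sum_{k=0}^n\frac{1-\eta^{n-k+1}}{1-\eta}\,\pi_k(z)\pi_k(z').\tag{14}$$
Without the Gaussian factors this is a polynomial identity in $\eta$, so it also holds for $\eta<0$. We write $f_n(z)=f_n(z,\bar z)$ and $\Psi(X)=\int_X^\infty e^{-v^2/2}dv$.

**Lemma 2.** *The following estimates hold uniformly for $n\le N$.*

*(a) We have $f_n\le C$ on $\mathbb C$ and $f_n\le Ce^{-cX_+^2}$ on $\mathcal D$. For real $z,z'\in\mathcal D$,*
$$|f_n(z,z')|\le Ce^{-cX_+^2-c(X-X')^2},\qquad |\pi_{N-1}(z)|\le CN^{-1/4}e^{-cX^2}.$$

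*(b) There is $\kappa=\kappa(\eta)>0$ such that, on $\mathcal R$ and for $0\le j\le\sqrt N\log N$,*
$$f_{N-j}(z)=(\kappa+o(1))\,\Psi\big(X+j/\sqrt{\alpha N}\big).$$
*For larger $j$, $f_{N-j}\le e^{-c\log^2N}$ on $\mathcal R$.*

*(c) Fix $\gamma>0$. If $z,z'\in\mathcal R$ and $|z-\bar z'|\ge N^{-1/2+\gamma}$, then $|f_{N-2}(z,z')|^2=o\big(f_{N-2}(z)f_{N-2}(z')\big)$.*

*Proof.* Mehler's formula gives $\sum_{k\ge0}|\pi_k|^2=1/\sigma$, so $f_n\le C$.

For $z\in\mathcal D$ let $m_k=e^{-r_k-i\varphi_k}$ be the value of $m$ at $z\sqrt{N/k}$. Then $|\eta m_k^2|$ is bounded away from one. The Plancherel–Rotach formula outside the oscillatory region [16] states that, uniformly,
$$P_k(z)=(k/N)^{k/2}(1-\eta m_k^2)^{-1/2}\,m_k^{-k}\,e^{k\eta m_k^2/2}\,(1+O(1/k)).\tag{15}$$
By Stirling's formula,
$$|\pi_k(z)|^2=\frac{1+O(1/k)}{\sqrt{2\pi k}\,|1-\eta m_k^2|}\,e^{-k[\Omega_+(r_k)\cos^2\varphi_k+\Omega_-(r_k)\sin^2\varphi_k]},$$
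where
$$\Omega_\pm(r)=2\int_0^r(e^{2v}-1)\frac{1\mp\eta e^{-2v}}{1\pm\eta}\,dv .$$
Consequently $|\pi_k|^2\le CN^{-1/2}e^{-cNr_k^2}$ for $k\ge N/2$, and $|\pi_k|^2\le Ce^{-cN|z|^2}$ for $k<N/2$.

Along a ray from the origin, $dr/d\log|z|=\operatorname{Re}\frac{1+\eta m^2}{1-\eta m^2}$, which lies between two positive constants. Thus $r_{k-1}-r_k\ge c/N$. For real $z,z'$ it also follows that $|r_k-r_k'|\ge c|r-r'|$. Summing over $k$ proves (a) and the last claim in (b).

At $m=1$ this derivative equals $1/\alpha$, and $\Omega_+(r)=2\alpha r^2+O(r^3)$. So, on $\mathcal R$ and for $j\le\sqrt N\log^2N$,
$$|\pi_{N-j}(z)|^2=\frac{1+o(1)}{(1-\eta)\sqrt{2\pi N}}\,e^{-(X+j/\sqrt{\alpha N})^2/2}.$$
Summation proves (b). It also shows that $|\pi_k(z)|^2\le N^{-1/2+o(1)}f_{N-2}(z)$ for all $k\leq N-2$.

For (c), this last bound lets us replace the coefficients in (14) by $1/(1-\eta)$. We may also restrict the sum to $N-k\le\sqrt N\log N$. There (15) gives $\pi_{k-1}=(m+O(N^{-1/2+o(1)}))\pi_k$. Shifting the summation index,
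$$|1-m(z)m(z')|\,\Big|\sum_k\pi_k(z)\pi_k(z')\Big|\le N^{-1/2+o(1)}\sqrt{f_{N-2}(z)f_{N-2}(z')}.$$
Finally, $|1-m(z)m(z')|\ge c|z-\bar z'|-CL/\sqrt N$. ∎

We next state the exact facts about the real Schur decomposition that we need [17]. They are usually written for $\eta=0$. The elliptic density is proportional to $\exp[-N(\operatorname{Tr}JJ^T-\eta\operatorname{Tr}J^2)/(2\sigma^2)]$, and $\operatorname{Tr}J^2$ depends only on the spectrum, so the same Jacobians apply. The constants in (S2) and (S3) change only by factors independent of $N$.

**(S1)** Condition on the spectrum and fix any order of the diagonal blocks. The entries above the blocks are independent $N(0,\sigma^2/N)$. A $2\times2$ block $B$ with eigenvalues $z,\bar z$ has $\|B\|_F^2=2|z|^2+\delta^2/N$. With $\hat y=\sqrt N|y|$, the density of $\delta>0$ is proportional to
$$k(\delta,\hat y)=\frac{\hat y\,\delta}{\sqrt{\delta^2+4\hat y^2}}\,e^{-\delta^2/(2\sigma^2)}.$$

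**(S2)** An eigenvalue $z$ with $y>0$ brings $J$ to the form $\begin{pmatrix}B&\mathsf T\\0&J'\end{pmatrix}$. The mean density of $(z,\delta)$ is a constant times $Nk(\delta,\hat y)f_{N-2}(z)$. Given $(z,\delta)$, the block $\mathsf T$ is Gaussian as in (S1). Independently, $J'$ has the law of $J_{N-2}$ tilted by $|d_{N-2}(z)|^2$. We write $\mathbb E_z$ for expectation given an eigenvalue at $z$. The density of non-real eigenvalues is thus
$$\rho(z)=N\,h(\hat y)\,f_{N-2}(z),\qquad h(\hat y)\le C\min(\hat y,1),\qquad 0<h(\infty)<\infty.\tag{16}$$

**(S3)** For $n=N$ or $N-1$, the real eigenvalues of $J_n$ have density $\kappa_n\mathbb E|d_{n-1}(x)|$, with $\kappa_n\asymp N^{3/4}$. The decomposition in (S2) holds with a $1\times1$ block, and $J'$ is tilted by $|d_{n-1}(x)|$.

**(S4)** The joint eigenvalue density is a Vandermonde determinant times one-body weights. For such densities, and for both parities of $N$, the $k$-point functions in the upper half-plane are Pfaffians of an antisymmetric polynomial kernel [18]. The case $k=1$ identifies the kernel [15, 18], and gives
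$$\rho_k(z_1,\dots,z_k)=\operatorname{Pf}\big[\mathcal K(\zeta_a,\zeta_b)\big]\prod_{j=1}^k\frac{\rho(z_j)}{\mathcal K(z_j,\bar z_j)},\qquad \mathcal K(z,z')=(z-z')f_{N-2}(z,z'),$$
where $\zeta=(z_1,\bar z_1,\dots,z_k,\bar z_k)$.

**Lemma 3.** *(a) On $\mathcal D\cap[0,3]$, the density of real eigenvalues is at most $C\sqrt Ne^{-cX_+^2}$.*

*(b) If $z_1,\dots,z_k$ lie in a square of side $N^{-1/2}$, then $\rho_k\le C_kN^k$.*

*(c) Fix $\gamma>0$. Let $z_1,\dots,z_k\in\mathcal R$ have $y_j\ge N^{-1/2+\gamma}$ and bounded ratios $y_i/y_j$. Then $\rho_k\le C_k\prod_j\rho(z_j)$. If the mutual distances are also at least $N^{-1/2+\gamma}$, then $\rho_k=(1+o(1))\prod_j\rho(z_j)$.*

*Proof.* For (a) we use the sign of the determinant as a parity variable, as in [19]. The determinant $d_{N-1}(x)$ is negative exactly when $J_{N-1}$ has an odd number of real eigenvalues above $x$. The indicator of this event is
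$$\sum_{\mu>x}(-1)^{\#\{\text{real eigenvalues above }\mu\}},$$
where $\mu$ runs over the real eigenvalues. In the decomposition (S3) at $\mu$, the summand is the sign of $\det(\mu-J')$, and $\det(x-J_{N-1})=(x-\mu)\det(x-J')$. Therefore
$$\mathbb E|d_{N-1}(x)|\le|\pi_{N-1}(x)|+CN^{3/4}\int_x^\infty(\mu-x)\,|f_{N-2}(x,\mu)|\,d\mu\le CN^{-1/4}e^{-cX_+^2},$$
by Lemma 2(a). This proves (a).

In (S4), distribute the denominators among the entries of the Pfaffian. By the Cauchy–Schwarz inequality, the resulting entries have modulus at most $|\zeta_a-\zeta_b|/(2\sqrt{|y_ay_b|})$. They are bounded in the setting of (c). They are also bounded in (b), unless the square is within $N^{-1/2}$ of the real axis. In that case we use $|\zeta_a-\zeta_b|\le CN^{-1/2}$ and $\rho(z)/y\le CN^{3/2}$.

For separated points, Lemma 2(c) shows that all entries linking different $z_j$ tend to zero. ∎

### 3.4. Eigenvectors

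The eigenvalues are almost surely simple. Let $\mathbf r_\lambda$ and $\mathbf l_\lambda$ be unit right and left eigenvectors, chosen compatibly with complex conjugation and with $\mathbf l_\lambda^T\mathbf r_\lambda>0$. Let $O_\lambda=(\mathbf l_\lambda^T\mathbf r_\lambda)^{-2}$ be the self-overlap. Then
$$\mathbf x(t)=\sum_\lambda e^{t(\lambda-1-\eta)}\sqrt{O_\lambda/N}\;\xi_\lambda\,\mathbf r_\lambda,\qquad \xi_\lambda=\sqrt N\,\mathbf l_\lambda^T\mathbf x(0).\tag{17}$$
Given $J$, the $\xi_\lambda$ are jointly Gaussian with $\mathbb E|\xi_\lambda|^2=1$ and $|\mathbb E\xi_\lambda\bar\xi_\mu|=|\langle\mathbf l_\lambda,\mathbf l_\mu\rangle|$.

**Lemma 4.** *(a) W.h.p., for all eigenvalues $\lambda,\mu$,*
$$|\langle\mathbf r_\lambda,\mathbf r_\mu\rangle|,\ |\langle\mathbf l_\lambda,\mathbf l_\mu\rangle|\ \le\ \Gamma_{\lambda\mu}:=\min\Big(1,\frac{C\sqrt{\log N}}{\sqrt N\,|\lambda-\mu|}\Big).$$

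*(b) W.h.p., $\max_\lambda O_\lambda\le N^C$ and $\sum_{\lambda\in\mathcal R\setminus\mathbb R}O_\lambda\le N^{3/4+o(1)}$.*

*(c) Fix $\varepsilon,\gamma>0$ and put $\mathcal N=\sqrt{\alpha N}/X$. Uniformly over $z\in\mathcal R$ with $U\ge\varepsilon s_c$ and $y\ge N^{-1/2+\gamma}$,*
$$\mathbb E_z\,|O_z-\sigma^2\mathcal N|=o(\mathcal N).$$

*Proof.* (a) Put $J$ in triangular form on the span of $\mathbf r_\lambda,\mathbf r_\mu$. Its off-diagonal entry has modulus at least $|\lambda-\mu|\,|\langle\mathbf r_\lambda,\mathbf r_\mu\rangle|$. The square of this entry is at most $\|J|_E\|_F^2-\sum|\lambda_i|^2$, where $E$ is spanned by these two vectors and their conjugates, and the $\lambda_i$ are the eigenvalues on $E$.

Apply (S1) with the corresponding blocks first. The last quantity is then a sum of at most four squared Gaussian entries and at most two terms $\delta^2/N$. Each $\delta$ is stochastically dominated by a Rayleigh variable. A union bound over pairs proves the claim for right eigenvectors. Transposition gives it for left eigenvectors.

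(b) In (S2) let $n=N-2$ and $\mathcal G=(z-J')^{-1}$, and let $\mathbf l$ be the unit left eigenvector of $B$. Solving for the left eigenvector of $J$ gives
$$O_z=\Big(1+\frac{\delta^2}{4\hat y^2}\Big)\big(1+\|\mathbf l^T\mathsf T\mathcal G\|^2\big).\tag{18}$$
Put $J_n$ in the form (3), and let $D_k$ be the determinant of the last $k\times k$ block of $z-H$. It has the law of $\det(z-J_k)$. By Cramer's rule,
$$(\mathcal Ge_0)_j=b_0\cdots b_{j-1}\,D_{n-1-j}/D_n .$$
Before tilting, $b_0\cdots b_{j-1}$ is independent of $D_{n-1-j}$. Orthogonal invariance then gives
$$\frac1N\mathbb E_z\|\mathcal G\|_F^2=\frac nN\,\mathbb E_z\|\mathcal Ge_0\|^2=\frac{\sum_{k<n}f_k(z)}{f_n(z)}.\tag{19}$$

By (18) and (19), the density of non-real eigenvalues weighted by $O_\lambda$ is at most $CN(1+1/\hat y)\sum_{k\le N}f_k(z)$. By Lemma 2, this sum is at most $CN$ everywhere and at most $N^{1/2+o(1)}$ on $\mathcal R$. By (16), w.h.p. no eigenvalue has $0<|y|<N^{-2}$. Integration and Markov's inequality give both claims for non-real eigenvalues.

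For real eigenvalues, (18) holds without its first factor. Then (S3), the Cauchy–Schwarz inequality and the calculation (19) bound the expectation of $\sum_{\lambda\in[-3,3]}\sqrt{O_\lambda}$ by $N^C$.

(c) Here $X\to\infty$, so $1\ll\mathcal N\ll\sqrt N$. By (19) and Lemma 2(b),
$$\mathbb E_z\|\mathcal Ge_0\|^2\sim\sqrt{\alpha N}\,\frac{\int_X^\infty\Psi}{\Psi(X)}\sim\mathcal N.\tag{20}$$
To prove concentration, fix $A$ and put $M=\lfloor A\mathcal N\rfloor$. Let $E_k=\mathbb E|D_k|^2$, without tilting. Since $|m|^2=e^{-1/\mathcal N}$, Lemma 2(b) gives
$$E_k=(1+o(1))\,|m|^{2(n-k)}E_n,\qquad n-2M\le k\le n.\tag{21}$$

Given the last $i\times i$ block of $H$, the conditional mean of $D_{i+1}$ is $zD_i-\eta(i/N)D_{i-1}$. Hence $\beta_k=\mathbb E[D_k\bar D_{k-1}]/E_{k-1}$ satisfies
$$\beta_{k+1}=z-\eta\,\frac kN\,\frac{E_{k-1}}{E_k}\,\bar\beta_k .$$
By (21), $\beta_k$ is bounded in this range. As $z=1+\eta+o(1)$, we get $\beta_{k+1}-1=-\eta(\bar\beta_k-1)+o(1)$. Thus $\beta_k=1+o(1)$ for $k\ge n-M$.

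Fix such a $k$, and for $i\ge k$ let $q_i=\mathbb E[D_i\bar D_k]/\mathbb E[D_{i-1}\bar D_k]$. Then $q_k=1+o(1)$ and $q_{i+1}=z-\eta(i/N)/q_i$. The map $q\mapsto z-\eta/q$ is a strict contraction near its fixed point $1/m=1+o(1)$. Therefore
$$\sum_{k<i\le n}|mq_i-1|=o(1)+O(M^2/N)=o(1).$$
This gives $\mathbb E[D_n\bar D_k]=(1+o(1))m^{k-n}E_k$. Together with (21),
$$\mathbb E|D_k-m^{n-k}D_n|^2=o(E_n).$$

Also $\mathbb E(b_0\cdots b_{j-1}-1)^2=o(1)$ for $j<M$, since $M=o(\sqrt N)$. By independence,
$$\mathbb E_z|(\mathcal Ge_0)_j-m^{j+1}|^2=o(1)\qquad\text{uniformly in } j<M .$$
The first $M$ coordinates thus contribute $(1-e^{-A})\mathcal N$ to $\|\mathcal Ge_0\|^2$, with an $L^1$ error $o(\mathcal N)$. By (20), the others have mean $(e^{-A}+o(1))\mathcal N$. Letting $A\to\infty$ shows that $\|\mathcal Ge_0\|^2/\mathcal N\to1$ in $L^1$.

It remains to replace $e_0$ by the complex vector in (18). The matrix $\mathcal G^T$ has the law of $\mathcal G$. After a change of phase, $\mathsf T^T\mathbf l=\sigma(l_1w_1+il_2w_2)$, where $l_1,l_2$ are real with $l_1^2+l_2^2=1$, and $w_1,w_2$ are independent real Gaussian vectors of covariance $I/N$.

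Put $\Xi=\mathcal G^*\mathcal G$. By invariance, $w_i^T\Xi w_i/\mathcal N\to1$ in $L^1$. By polarization, $w_1^T(\operatorname{Re}\Xi)w_2=o(\mathcal N)$ in $L^1$. Positivity of $\Xi$ gives $\operatorname{Tr}\Xi\bar\Xi\ge0$, that is, $\|\operatorname{Im}\Xi\|_F\le\|\operatorname{Re}\Xi\|_F$. The $L^1$ and $L^2$ norms of a Gaussian bilinear form are comparable. Applying this conditionally on $\Xi$ shows that the cross term $w_1^T(\operatorname{Im}\Xi)w_2$ is also $o(\mathcal N)$ in $L^1$.

Finally, the first factor in (18) is independent of the second and tends to one in $L^1$. ∎

### 3.5. Reduction to the outlying modes

Fix $0<\varepsilon\le1/4$, and put
$$\gamma=\varepsilon^2/8,\qquad \Delta=N^{-1/2+\gamma},\qquad \mathcal M=\mathcal R\cap\{U\ge\varepsilon s_c,\ y\ge\Delta\}.$$
Let $\mathbf x_{\mathcal M}(t)$ be the part of (17) that comes from the eigenvalues in $\mathcal M$ and their conjugates.

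**Proposition 5.** *W.h.p. the following hold.*

*(a) For all $s\ge s_0:=(\log N)^{2/5}$ simultaneously,*
$$\|\mathbf x(t)-\mathbf x_{\mathcal M}(t)\|^2\le N^{-1/4+o(1)}e^{\varepsilon s_cs}.$$

*(b) Restricted to the eigenvalues in $\mathcal M$ and their conjugates, $\Gamma$ has row sums bounded by a constant. The terms with $|\lambda-\mu|\ge\Delta$ contribute $o(1)$ to each row sum.*

*Proof.* By (13), (16) and Lemma 2(b), $\rho\le N^{1-2\gamma+o(1)}$ on $\mathcal R\cap\{U\ge\varepsilon s_c\}$. A horizontal strip of height $O(\Delta)$ in this region thus contains on average at most $N^{-\gamma+o(1)}$ non-real eigenvalues. In particular, w.h.p. there is none with $|y|<\Delta$.

By Lemma 3(c) and a union bound, there is a constant $k$ such that w.h.p. each strip $j\Delta\le y<(j+1)\Delta$ of $\mathcal M$ holds fewer than $k$ eigenvalues. The terms with $|\lambda-\mu|\ge\Delta$ then sum to $O(N^{-\gamma}\log^2N)$ in each row. This proves (b).

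For (a), Lemma 2 and Lemma 3(a) show that w.h.p. every eigenvalue in $\mathcal D$ lies in $\mathcal R$ and has $U\le2s_c$. Also $\max|\xi_\lambda|^2\le C\log N$ w.h.p. We treat three groups of modes.

*Eigenvalues outside $\mathcal D$.* By Lemma 4(b), their sum in (17) has squared norm at most $N^Ce^{-s_0L}$. This is smaller than any power of $1/N$.

*Non-real eigenvalues in $\mathcal R$.* Cover $\mathcal R$ by $O(L)$ columns of squares of side $N^{-1/2}$. By Lemma 3(b), w.h.p. every square holds at most $N^{o(1)}$ of these eigenvalues. The row sums of $\Gamma$ on this group are then at most $N^{o(1)}$, and so is the norm of the Gram matrix of the $\mathbf r_\lambda$. By Lemma 4(b), any subset on which $U\le a$ contributes to (17) a vector of squared norm at most
$$N^{-1/4+o(1)}e^{sa}.\tag{22}$$
For the modes not included in $\mathbf x_{\mathcal M}$ we may take $a=\varepsilon s_c$.

*Real eigenvalues in $\mathcal R$.* Let $\mathbf x_{\mathbb R}(t)$ be their sum. We first bound it at the time $t_0$ corresponding to $s_0$. Since $t_0=o(t_c)$, Proposition 1 gives $\|\mathbf x(t_0)\|^2\le N^{-1/4+o(1)}$. Since $s_0s_c=o(\log N)$, (22) with $a=2s_c$ gives the same bound for all the non-real modes in $\mathcal R$ together. By subtraction,
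$$\|\mathbf x_{\mathbb R}(t_0)\|^2\le N^{-1/4+o(1)}.$$

By Lemma 3(a), w.h.p. there are at most $(\log N)^{3/4}$ of these real eigenvalues, and all have $U\le(\log N)^{1/3}$. Put them first in (S1). On their invariant subspace, $J$ is their diagonal matrix plus a triangular Gaussian matrix of norm $O(N^{-1/2}(\log N)^{3/8})$, w.h.p. The symmetric part of $J-1-\eta$ on this subspace is therefore bounded above by $o(s_c/\sqrt N)$. Hence $\|\mathbf x_{\mathbb R}(t)\|^2\le e^{o(s_c)s}\|\mathbf x_{\mathbb R}(t_0)\|^2$ for all $t\ge t_0$, which completes the proof. ∎

## 4. Results

Define the relaxation time
$$\tau_N=\frac{\sqrt{2(1+\eta)\min(t_w,t_c)}}{1-\eta}.$$
For $0<\beta<1$, the Poisson–Dirichlet law $\mathrm{PD}(\beta)$ is obtained by dividing the ranked points of a Poisson process of intensity $x^{-1-\beta}dx$ on $(0,\infty)$ by their sum [10, 20]. We let $\mathrm{PD}(0)$ be the point mass at $(1,0,0,\dots)$.

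**Theorem 6.** *Consider the Gaussian model of Section 2, with fixed $-1<\eta<1$ and either choice of diagonal. Let $N\to\infty$ and $t_w\to\infty$, with $t_w/t_c\to\theta\in[0,\infty]$.*

*(i) If $\theta\le1$, then for every $u\ge0$,*
$$C_N(t_w+u\tau_N,t_w)\to e^{-u^2/2}\quad\text{in probability}.$$

*(ii) If $\theta>1$, then in the sense of finite-dimensional distributions in $u\geq0$,*
$$C_N(t_w+u\tau_N,t_w)\to\mathcal C_\theta(u):=\sum_{i\ge1}p_i\cos(\omega_iu).$$
*Here $(p_i)$ has law $\mathrm{PD}(1/\theta)$, and the $\omega_i$ are independent standard Gaussian variables, independent of $(p_i)$.*

*(iii) For every $\theta$ and every fixed $\tau>0$,*
$$G_N(t_w+\tau,t_w)\to e^{-(1+\eta)\tau}\,\frac{I_1(2\sqrt\eta\,\tau)}{\sqrt\eta\,\tau}\quad\text{in probability},$$
*where $I_1$ is the modified Bessel function and the ratio is $1$ at $\eta=0$.*

By (7), the infinite-size prediction $C_\infty(t_w+u\tau_N,t_w)$ tends to $\exp[-u^2/(2\max(1,\theta))]$. On the other hand, $\mathbb E\sum p_i^2=1-1/\theta$, so for $\theta>1$
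$$\mathbb E\,\mathcal C_\theta(u)=e^{-u^2/2},\qquad \operatorname{Var}\mathcal C_\theta(u)=\frac12\Big(1-\frac1\theta\Big)\big(1-e^{-u^2}\big)^2.\tag{23}$$
Thus, for any $u>0$, self-averaging and agreement with [1] each hold if and only if $\theta\le1$.

We begin the proof with a reduction valid for $0<\theta<\infty$. Take $\varepsilon=\min(\theta,1)/4$ and $s=\sigma t_w/\sqrt N\sim\theta s_c$. By (13), (16) and Lemma 2(b), the eigenvalue intensity on $\mathcal M$ is
$$(\kappa'+o(1))\,N^{1/4}\,\Psi(U+Y^2)\,dU\,dY,\qquad \kappa'>0.\tag{24}$$
Choose $U_*$ so that the mean number of eigenvalues in $\mathcal M\cap\{U>U_*\}$ is one. By (24), $U_*\sim s_c$. Introduce
$$v=s_c(U-U_*),\qquad \omega=\tau_N\operatorname{Im}z=\sqrt{2\min(s,s_c)}\;Y .$$
The Gaussian tail satisfies
$$\frac{\Psi(U_*+h/s_c)}{\Psi(U_*)}\to e^{-h},\qquad \frac{\Psi(U_*+h)}{\Psi(U_*)}\le Ce^{-U_*h}\quad\text{if } U_*+h\ge\varepsilon s_c.\tag{25}$$
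Hence the intensity of $v$ tends to $e^{-v}dv$. For fixed $A>0$, with probability at least $1-e^{-A}-o(1)$, all eigenvalues in $\mathcal M$ lie in $\mathcal M_A=\mathcal M\cap\{v\le A\}$. We work on this event and let $A\to\infty$ at the end.

Put
$$w(z)=\frac{e^{sU}}X,\qquad \Lambda=\int_{\mathcal M_A}w\rho .$$
Integrating (24) over $\min(s,U_*)-1\le U\le\min(s,U_*)$ gives
$$\Lambda\ge N^{1/4+\theta^2/4-o(1)}\quad(\theta\le1),\qquad \Lambda\ge N^{\theta/2-o(1)}\quad(\theta\ge1).\tag{26}$$
We claim that, for $\tau_1,\tau_2=O(\tau_N)$,
$$\frac{\sqrt N}{2\sigma^2\sqrt\alpha}\,W_N(t_w+\tau_1,t_w+\tau_2)=\sum_{\lambda\in\mathcal M_A}w(\lambda)|\xi_\lambda|^2\cos\Big(\omega_\lambda\frac{\tau_1-\tau_2}{\tau_N}\Big)+o_P(\Lambda).\tag{27}$$
The sum $\sum w|\xi_\lambda|^2$ has mean $\Lambda$. There are four errors to check.

1. The moduli of the amplitudes in (17) change by a factor $1+o(1)$ over the lag, because $\tau_NL/\sqrt N\to0$.
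2. By Lemma 4(c), replacing $O_\lambda$ by $\sigma^2\sqrt{\alpha N}/X$ has expected absolute cost $o(\Lambda)$.
3. By Proposition 5(b), the cross terms between distinct modes are at most $o(1)$ times the total weight, plus a constant times the weight of the eigenvalues that have a neighbour in $\mathcal M$ within distance $\Delta$. By Lemma 3(c), the sum of $w|\xi_\lambda|^2$ over the latter has mean at most $N^{-\gamma+o(1)}\Lambda$.
4. By Proposition 5(a), $\sqrt N\|\mathbf x-\mathbf x_{\mathcal M}\|^2\le N^{1/4+\varepsilon\theta/2+o(1)}$. This is $o(\Lambda)$ by (26) and the choice of $\varepsilon$. The mixed terms follow from the Cauchy–Schwarz inequality.

This proves (27).

### 4.1. Regime $0\le\theta\le1$

For $\theta=0$, part (i) follows from Proposition 1, (2) and (7).

Let $0<\theta\le1$. We first show that no single mode matters. On $\mathcal M_A$ we have $w\le C_Ae^{sU_*}/s_c$. For every fixed $B$ and large $N$,
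$$\Lambda\ge c\,\frac{e^{sU_*}}{s_c}\int_{-B}^0e^{(\theta-1)v}dv\ge cB\,\frac{e^{sU_*}}{s_c},$$
with $c$ independent of $B$. Therefore
$$\sup_{\mathcal M_A}w=o(\Lambda).\tag{28}$$

Next we find the law of $\omega$ under $w\rho/\Lambda$. Put $U_A=U_*+A/s_c$. Up to a factor $1+o(1)$, the density of $Y$ is proportional to $e^{-sY^2}I(Y^2)$, where
$$I(h)=\int_{\varepsilon s_c+h}^{U_A+h}\chi(X)\,dX,\qquad \chi(X)=\frac{e^{sX}\Psi(X)}X\sim\frac{e^{s^2/2}}{X^2}\,e^{-(X-s)^2/2}.$$
The constraints $y\ge\Delta$ and $X\le L$ only remove mass where $\omega\to0$ or $\omega\to\infty$.

Since $U_A\ge s-o(s_c)$, we have $\chi\ge c\chi(U_A)$ on $[U_A-B/s_c,U_A]$ for every fixed $B$ and large $N$. Hence $\chi(U_A)=o(s_c)I(0)$. For the same reason, $\chi(U_A+h)\le C\chi(U_A)e^{o(s_c)h}$ for $h\ge0$. Together these give
$$I(h)\le I(0)\big(1+o(1)\,e^{sh/2}\big),\qquad h\ge0 .$$
The lower endpoint $\varepsilon s_c\sim s/4$ is far from the peak of $\chi$, so $I(h)\ge(1-o(1))I(0)$ for $h=O(1/s)$. By dominated convergence, the law of $\omega=\sqrt{2\min(s,s_c)}\,Y$ tends to the half-normal law.

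Let $\phi$ be continuous with compact support in $(0,\infty)$. By Lemma 3(c) and (28),
$$\operatorname{Var}\sum_{\lambda\in\mathcal M_A}w(\lambda)\phi(\omega_\lambda)\le C\Lambda\sup w+o(\Lambda^2)=o(\Lambda^2).$$
The first term covers the diagonal and the pairs closer than $\Delta$.

Given $J$, w.h.p., $\operatorname{Cov}(|\xi_\lambda|^2,|\xi_\mu|^2)\le\Gamma_{\lambda\mu}+\Gamma_{\lambda\bar\mu}$. By Proposition 5(b), inserting the factors $|\xi_\lambda|^2$ produces a conditional variance at most $C\sup w\sum_\lambda w(\lambda)=o_P(\Lambda^2)$. Small and large $\omega$ are controlled by the first moment. Hence
$$\frac1\Lambda\sum_{\lambda\in\mathcal M_A}w(\lambda)|\xi_\lambda|^2\cos(u\omega_\lambda)\to e^{-u^2/2}\quad\text{in probability}.$$
With (27) and (2), this proves (i).

### 4.2. Regime $1<\theta\le\infty$

Suppose first that $\theta<\infty$. By (24) and (25), the intensity of $(v,\omega)$ converges locally uniformly on $\mathbb R\times(0,\infty)$ to
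$$e^{-v}dv\ \sqrt{2/\pi}\,e^{-\omega^2/2}d\omega .$$
By Lemma 3(c), all factorial moment measures converge to products of this measure. The points $(v_\lambda,\omega_\lambda)$ therefore converge to a Poisson process.

In a compact set, the points and their conjugates are w.h.p. more than $\Delta$ apart. By Lemma 4(a), their marks $\xi_\lambda$ converge jointly with them to independent standard complex Gaussian variables. On such a set, $s_ce^{-sU_*}w\to e^{\theta v}$ uniformly.

By (25), on all of $\mathcal M_A$ the measure $s_ce^{-sU_*}w\rho$ has density at most
$$C\exp\Big[\frac{s-U_*}{s_c}\,v-\frac{U_*}{2s_c}\,\omega^2\Big].$$
Because $\theta>1$, these densities have a common integrable bound on $\{v\le A\}$. Thus $\Lambda\asymp e^{sU_*}/s_c$, and the points outside a large compact set carry a small expected weight. Equation (27) now gives, jointly for finitely many $u$,
$$C_N(t_w+u\tau_N,t_w)\to\frac{\sum_ie^{\theta v_i}|\xi_i|^2\cos(u\omega_i)}{\sum_ie^{\theta v_i}|\xi_i|^2}.$$
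The numbers $e^{\theta v_i}|\xi_i|^2$ form a Poisson process with intensity proportional to $x^{-1-1/\theta}dx$. The $\omega_i$ are independent half-normal marks, and giving them random signs does not change the cosines. This is (ii) for finite $\theta$.

For $\theta=\infty$, take $\varepsilon=1/4$ and an auxiliary time $t'=\theta't_c$ with $1<\theta'<\infty$. Let $\lambda_1$ be the rightmost eigenvalue in $\mathcal M$. At time $t'$, its share of the squared amplitudes in $\mathcal M$ converges in law to $e^{\theta'v_1}|\xi_1|^2/\sum_ie^{\theta'v_i}|\xi_i|^2$. This tends to one as $\theta'\to\infty$.

The share of $\lambda_1$ can only increase with time. The ratio of the bound in Proposition 5(a) to the squared amplitude of $\lambda_1$ is $o_P(1)$ at $t'$ and decreases afterwards. By Proposition 5(b), for all $t\ge t'$ the vector $\mathbf x(t)$ therefore equals the contribution of $\lambda_1,\bar\lambda_1$ up to a small relative error. This error vanishes in probability, uniformly in $t\ge t'$, when $N\to\infty$ and then $\theta'\to\infty$.

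Since $\langle\mathbf r_{\lambda_1},\mathbf r_{\bar\lambda_1}\rangle\to0$, the correlation is $\cos(u\omega_{\lambda_1})+o_P(1)$. This completes (ii).

### 4.3. The response function

Let $\hat{\mathbf x}$ be the unit vector along $\mathbf x(t_w+\tau)$. The finite-size formula for the response [1, Eq. (18)] reads, in our notation,
$$G_N(t_w+\tau,t_w)=\frac{\|\mathbf x(t_w)\|}{\|\mathbf x(t_w+\tau)\|}\,\frac{e^{-(1+\eta)\tau}}N\Big(\operatorname{Tr}e^{\tau J}-\langle\hat{\mathbf x},e^{\tau J}\hat{\mathbf x}\rangle\Big).$$
The ratio of norms tends to one in probability. This follows from Proposition 1 for $\theta=0$, from (27) for $0<\theta<\infty$, and from the preceding argument for $\theta=\infty$. The second term in the bracket is at most $e^{3\tau}$ w.h.p.

Finally, $N^{-1}\operatorname{Tr}e^{\tau(J-1-\eta)}=\langle\mathbf x(0),\mathbf x(\tau)\rangle+o_P(1)$. By Section 3.1 this tends to $c_0(\tau)$, which is the function in (iii). This proves Theorem 6 for the invariant ensemble. The zero diagonal is treated in the Appendix. ∎

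## 5. Summary and discussion

For Gaussian couplings and fixed $|\eta|<1$, we have followed the relaxation of the autocorrelation through all diverging waiting times. Until $t_c$ the relaxation time grows as $\sqrt{t_w}$. In particular, by (7), the plateau described in [1] for $\tau\ll t_w$ already ends at $\tau\asymp\sqrt{t_w}$.

At $t_c$ the relaxation time saturates at order $(N\log N)^{1/4}$. By (23), the disorder average keeps its Gaussian profile, but this decay now comes from dephasing between samples. In a single sample the limit $\mathcal C_\theta(u)$ is almost periodic, and its mean square over $u$ is $\frac12\sum p_i^2>0$. The oscillations have the same law for all $\eta$ once time is measured in units of $\tau_N$. The response at fixed lag does not detect the transition.

The theorem does not describe the correlation at lags much longer than $\tau_N$, including the exponentially small tails computed in [1]. Non-Gaussian couplings and the weakly non-Hermitian regime $\eta\to1$ proposed in [1] are also outside its scope.

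## Appendix. Couplings with zero diagonal

The laws of $C_N$ and $G_N$ are unchanged if we conjugate $J$ by an independent orthogonal matrix or add a multiple of the identity. The antisymmetric part of $J$ is invariant, independent of the symmetric part, and the same for both choices of diagonal. We therefore compare the traceless symmetric parts.

These lie in a Euclidean space of dimension $d=N(N+1)/2-1$. Choose units in which the invariant one has covariance $I$. The zero-diagonal one, $Z$, then has covariance $I-\Pi$, where $\Pi$ projects onto the traceless diagonal matrices.

**Lemma 7.** *Let $O$ be an independent Haar orthogonal matrix and let $\epsilon=2/N$. The total variation distance between the law of $OZO^T$ and $N(0,I/(1+\epsilon))$ tends to zero.*

*Proof.* We first replace $Z$ by $Z+\delta D$, where $D$ is independent Gaussian with covariance $\Pi$, and $\delta=N^{-C_1}$ with $C_1$ large. W.h.p. all entries of $Z$ and $D$ are at most $N$ in modulus, and $|Z_{i,i+1}|\ge N^{-2}$ for all $i$.

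On this set, rotate $Z+\delta D$ successively in the planes $(i,i+1)$ by the small angle that cancels the $i$th diagonal entry. The last diagonal entry then vanishes too, because the trace is zero. For fixed $D$ this defines a map of $Z$ into the zero-diagonal matrices. It is within $\delta N^{C}$ of the identity in $C^1$, with $C$ independent of $C_1$. The components of its domain are convex and at distance at least $N^{-2}$ from each other. The map is therefore injective and changes the Gaussian density by a factor $1+o(1)$. So the Haar conjugates of $Z$ and $Z+\delta D$ are at total variation distance $o(1)$.

Let $p_O$ be the density of $O(Z+\delta D)O^T$ given $O$, and let $q$ be the density of $N(0,I/(1+\epsilon))$. It suffices to show that $\mathbb E\int p_Ip_O/q\to1$, since this quantity is one plus the $\chi^2$ divergence of the mixture from $q$.

Relative to $q$, the covariance of $p_O$ is $I+\Theta_O$, where
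$$\Theta_O=\epsilon I-(a+\epsilon)\Pi_O,\qquad a=1-(1+\epsilon)\delta^2,$$
and $\Pi_O$ is the conjugated projection. Gaussian integration gives $\int p_Ip_O/q=\det(I-\Theta_I\Theta_O)^{-1/2}$.

The cosines $\mu_i$ of the principal angles between $\Pi$ and $\Pi_O$ are the singular values of $M=(O_{ij}^2-1/N)$ on vectors of zero sum. Computing in the corresponding planes,
$$\det(I-\Theta_I\Theta_O)=(1-\epsilon^2)^{d-2(N-1)}(1+a\epsilon)^{2(N-1)}\prod_i(1-\varrho^2\mu_i^2),\qquad \varrho=\frac{a+\epsilon}{1+a\epsilon}.$$
The prefactor tends to $e^2$, and $1-\varrho\asymp\delta^2$. It remains to show that $\mathbb E\prod_i(1-\varrho^2\mu_i^2)^{-1/2}\to e$.

We have $\mathbb E\|M\|_F^2=3N/(N+2)-1\to2$. Given row $i$ of $O$, and for $j\ne i$, the sum $\sum_kO_{ik}^2O_{jk}^2$ has mean $(1-\sum_kO_{ik}^4)/(N-1)$ and variance at most $CN^{-2}\sum_kO_{ik}^4$. Hence $\mathbb E(MM^T)_{ij}^2=O(N^{-3})$, while $\mathbb E(MM^T)_{ii}^2=O(N^{-2})$. It follows that $\mathbb E\|M\|^4=O(1/N)$.

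The map $O\mapsto M$ is 2-Lipschitz in the Frobenius norm and is unchanged by flipping the sign of a row. By concentration on $SO(N)$ [21], $\|M\|$ and $\|M\|_F$ deviate from their means by $x$ with probability at most $Ce^{-cNx^2}$. The product therefore tends to $e$ in probability.

When $\|M\|\le1/2$, the product is at most $e^{\|M\|_F^2}$, which is uniformly integrable. The complementary event has probability at most $Ce^{-cN}$. On it the product is at most $N^{C\|M\|_F^2}$, whose second moment is polynomial in $N$. So the expectation also tends to $e$. ∎

By Lemma 7, up to conjugation and a scalar shift, the zero-diagonal model can be coupled w.h.p. to $1+O(1/N)$ times an invariant matrix with parameter $\eta+O(1/N)$. The proofs above are locally uniform in $\eta$ and allow times and lags to be multiplied by $1+o(1)$. Theorem 6 thus holds for the zero diagonal as well.
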